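# Computational Gradient Barriers in Pushforward Deep Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pushforward generative models need large Jacobians to fit well-separated modes. Tam, Liu, Engelhardt and Bai showed that total variation error $\varepsilon$ on a target with disconnected modes forces the $L^q$ norm of the Jacobian to be at least of order $\varepsilon^{-(1-1/q)}$. Their bound is intrinsic, in the sense that it holds for every map. We show that intrinsic bounds, however they are refined, can be exponentially smaller than the gradients that efficient generators need. We construct smooth positive densities in dimension $O(n)$ that are easy to sample and admit transports with polynomially bounded gradient norms. Efficient generators nevertheless obey the rate $\varepsilon^{-(1-1/q)}$ on them, down to exponentially small $\varepsilon$. In the first construction, a small ReLU network with Lipschitz constant $O(n^{3/2})$ represents the target exactly, yet $n$ evaluations of any generator that beats the rate suffice to factor a product of two $n$-bit primes. The second construction needs no hardness assumption, allows unlimited training, and lets the generator query the density. Its target can be sampled exactly with one query and has a transport with mean squared Jacobian $O(n^6)$. At error $2^{-n/4}$, every generator of subexponential size and query cost needs $\Omega(2^{n/4}/n)$. Both lower bounds on the $L^q$ norm are attained up to a factor $O(n^2)$.

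## 1. Introduction

Many deep generative models (DGMs) produce a sample by applying a learned map $T$ to Gaussian noise. The size of the Jacobian $J_T$ matters in practice. Large derivatives can amplify numerical errors [6], while recent experiments find that better image generators tend to have larger Jacobians [5]. One would therefore like to know how large $J_T$ has to be for a given target.

Tam, Liu, Engelhardt and Bai [1] address this question with lower bounds that depend only on the source and the target. Suppose that two regions of substantial mass are separated by a valley of width $\Delta$ and mass at most $\delta$. Their Corollary 4.2 shows that every locally Lipschitz map with small total variation error $\varepsilon$ satisfies

$$
\big(\mathbb E\|J_T\|_{\rm op}^q\big)^{1/q}\ \gtrsim\ \frac{\Delta}{(\delta+\varepsilon)^{1-1/q}},\qquad q>1. \tag{1.1}
$$

They also prove moment bounds for heavy-tailed targets, and they propose remedies for the case in which the target density can be evaluated.

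We ask how much of the difficulty such bounds can explain. No bound valid for all maps can exceed the gradient of the best map. A DGM, however, must use a map that can be found and evaluated efficiently. If a target is easy to sample and some transport to it has small gradients, does an efficient transport with small gradients exist?

It need not, and the gap can be exponential. A map with small gradients does more than sample: interpolating between two latent points traces a path that stays in the high-probability region of the target. Such paths may be plentiful and still be hard to find. An efficient generator must then cut across low-probability regions, and it pays the price (1.1) although the target has no deep valley.

We prove three results.

1. **A barrier for training.** We give targets that are exact $O(n^{3/2})$-Lipschitz images of a Gaussian under small ReLU networks. Accurate networks with large gradients are easy to write down. Unless factoring is easy, no polynomial-time procedure finds a network that beats the rate $n^{-1/2}\varepsilon^{-(1-1/q)}$, for any $1<q\le\infty$ (Theorem 4.1).
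2. **An unconditional barrier when the density is known.** We give targets with a polynomially smooth log-density and Poincaré constant $O(n)$. They can be sampled with one query and have transports with $\mathbb E\|J_T\|_F^2=O(n^6)$. The same rate binds every generator that has $2^{n/16}$ bits of parameters and makes $2^{n/16}$ density queries per sample, however it is trained (Theorems 5.1 and 5.2).
3. **Optimality of the rate.** Efficient generators match both lower bounds up to a factor $O(n^2)$. No efficiently samplable target in a cube can force a worse dependence on $\varepsilon$ (Proposition 3.3).

Section 2 discusses earlier work, and Section 3 sets up notation and two general tools. Sections 4 and 5 give the two constructions. Section 6 discusses their implications and limitations. All proofs are in the Supplement.

## 2. Related Work

Lower bounds on the Lipschitz constant of a generator for multimodal targets appear in [2, 3, 4], and [1] extends the analysis to Jacobian moments. These results rest on functional and isoperimetric inequalities and do not distinguish efficient maps from inefficient ones. On our targets they are therefore only polynomially large, for all $q$ in Section 4 and for $q\le2$ in Section 5.

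The closest computational result is due to Montanari and Vu [7]. Under a conjectured information–computation gap, they exhibit easily sampled targets on which polynomial-time, sufficiently Lipschitz drifts that nearly optimize the score-matching objective sample incorrectly. That result concerns one sampling method and one training objective. Ours concern all locally Lipschitz maps of Gaussian noise, and they compare efficient maps with the best map for the same target. We know of no earlier separation of this kind.

Other work shows hardness of posterior sampling [8], of learning to sample [9, 10], and of sampling from a density oracle [11]. In our examples an accurate sampler is available from the start. For classifiers, Bubeck et al. [12] and Degwekar et al. [13] showed that robustness can be attainable in principle and intractable in practice. Our use of a trapdoor is in the spirit of those papers.

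Several ingredients are borrowed. Lemma 3.1 uses the Maurey–Pisier rotation [14], discretized as by Kindler and O'Donnell [15]. Section 4 uses the claw-free functions of Goldwasser, Micali and Rivest [16]. Section 5 uses the birthday bound for finding cycles in a random graph, as in [17], and handles trained parameters by a multi-instance argument, as in [18]. Its low-energy transport combines random-walk routing in expanders [19] with a projection of Federer–Fleming type [20].

## 3. Preliminaries

### 3.1 Setup and Notation

We write $\gamma$ for the standard Gaussian measure, and $C,c$ for positive absolute constants that may vary between occurrences. The integer $n$ is always assumed to exceed an absolute constant. For $s\ge0$, let $[x]_s=\max\{-s,\min\{x,s\}\}$, applied to vectors coordinate by coordinate. When we say that a point of the sample space is *within* some distance of another, we use the norm $\|\cdot\|_\infty$. Lipschitz constants and operator norms are Euclidean.

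A *generator* is a locally Lipschitz map $T:\mathbb R^d\to\mathbb R^m$, where the latent dimension $d$ is arbitrary. It is *$\varepsilon$-accurate* for $\mu$ if $\operatorname{TV}(T_\#\gamma,\mu)\le\varepsilon$. We put

$$
\mathcal J_q(T)=\big(\mathbb E_\gamma\|J_T\|_{\rm op}^q\big)^{1/q},\qquad 1<q\le\infty .
$$

Thus $\mathcal J_\infty(T)$ is the Lipschitz constant, and $\mathcal J_2(T)^2\le\mathbb E_\gamma\|J_T\|_F^2$. The Poincaré constant $C_{\rm PI}(\mu)$ is the least $A$ such that $\operatorname{Var}_\mu f\le A\,\mathbb E_\mu\|\nabla f\|_2^2$ for all bounded smooth $f$.

### 3.2 Latent Interpolation

Let $Z,Z'$ be independent with law $\gamma$. The *$K$-step interpolation* of $T$ from $Z$ to $Z'$ is the sequence

$$
X_j=T\Big(Z\cos\frac{\pi j}{2K}+Z'\sin\frac{\pi j}{2K}\Big),\qquad 0\le j\le K .
$$

Each $X_j$ has law $T_\#\gamma$, and $X_0$ and $X_K$ are independent.

**Lemma 3.1 (Interpolation steps).** *For every generator $T$, every $K\ge2$ and every $1<q\le\infty$,*

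$$
\mathbb E\max_{1\le j\le K}\|X_j-X_{j-1}\|_\infty\le C\sqrt{\log(2mK)}\;K^{-(1-1/q)}\,\mathcal J_q(T).
$$

For $2^{-n}\le\varepsilon\le10^{-4}$, define

$$
K_\varepsilon=\Big\lfloor\frac1{1000\,\varepsilon}\Big\rfloor,\qquad B_q(\varepsilon)=c_0\,n^{-1/2}\,\varepsilon^{-(1-1/q)} . \tag{3.1}
$$

The absolute constant $c_0>0$ is fixed by the next statement.

**Corollary 3.2.** *There is a choice of $c_0$ with the following property. If $m\le6n$ and $\mathcal J_q(T)\le B_q(\varepsilon)$ for some $1<q\le\infty$, then with probability at least $0.99$, all consecutive points of the $K_\varepsilon$-step interpolation are within $1/32$ of each other.*

Since $K_\varepsilon\varepsilon$ is small, an $\varepsilon$-accurate generator is unlikely to place any of these points in a given set of negligible target mass. A generator with $\mathcal J_q(T)\le B_q(\varepsilon)$ therefore produces paths through the high-probability region. For a bimodal target, paths between the modes do not exist. For our targets, the paths exist but are hard to compute.

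### 3.3 Turning a Sampler into a Generator

**Proposition 3.3 (General upper bound).** *Let $T_0:\mathbb R^d\to[-1,1]^m$ be $L$-Lipschitz on each open cell cut out by $h\ge1$ hyperplanes. Let $\zeta(z)$ be the Euclidean distance from $z$ to their union. For $0<\varepsilon\le1$, the map $T(z)=[T_0(z)]_{h\zeta(z)/\varepsilon}$ is a generator with $\gamma(T\ne T_0)\le\varepsilon$ and*

$$
\mathcal J_q(T)\le L+h\sqrt m\;\varepsilon^{-(1-1/q)} .
$$

A sampler that uses $h$ fair bits is the case $L=0$, with the bits read from the signs of $z$. Hence the dependence on $\varepsilon$ in (3.1) is the worst that an efficiently samplable target in the cube can exhibit.

## 4. Gradient Bounds for Efficiently Trained Generators

### 4.1 A Target with a Trapdoor

Let $N=p_1p_2$, where $p_1\equiv3$ and $p_2\equiv7\pmod 8$ are $n$-bit primes. Let $\mathrm{QR}_N$ be the group of squares in $\mathbb Z_N^*$. Let $\omega$ be the residue equal to $-1$ modulo $p_1$ and to $1$ modulo $p_2$. For $u\in\mathrm{QR}_N$, the residues $u$ and $\omega u$ are two square roots of $u^2$, and together they reveal the factors of $N$.

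Write $\langle a\rangle\in\{\pm1\}^{2n}$ for the binary code of $a\bmod N$. For $0\le t\le3$, set

$$
a_1(t)=(1-|t-1|)_+,\qquad a_2(t)=\min\{t,1\},\qquad a_3(t)=(t-2)_+ ,
$$

and define the *leg* of $u\in\mathrm{QR}_N$ by

$$
\Lambda_u(t)=\big(a_1(t)\langle u\rangle,\ a_2(t)\langle u^2\rangle,\ a_3(t)\langle\omega u\rangle\big)\in\mathbb R^{6n}.
$$

All legs start at the origin. A whole leg displays both square roots. No single point of it does, because $a_1a_3=0$.

For $z\in\mathbb R^{3n}$, read the signs of $z$ as the binary digits of an integer $r\in[0,2^{3n})$. Put $u(z)=r^2\bmod N$ if $\gcd(r,N)=1$, and $u(z)=1$ otherwise. For $w\in\mathbb R^{6n}$, define

$$
\tau(z)=\min\Big\{3,\ 100\,n\min_k|z_k|\Big\},\qquad T^\star(z,w)=\Lambda_{u(z)}(\tau(z))+\frac{w}{64\sqrt n}.
$$

The target is $\mu_N=T^\star_\#\gamma$. It is a Gaussian location mixture, so its density is smooth and positive.

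### 4.2 Small Gradients Reveal the Factors

**Theorem 4.1.** *Let $\varepsilon$ be a rational number with $2^{4-n}\le\varepsilon\le10^{-4}$.*

**(i) The intrinsic barrier is polynomial.** *The exact transport $T^\star$ is a ReLU network of size polynomial in $n$, and $\mathcal J_\infty(T^\star)\le Cn^{3/2}$.*

**(ii) Accurate networks are easy to find.** *From $N$ and $\varepsilon$ alone, one can construct in polynomial time a ReLU network $T$ that is $\varepsilon$-accurate for $\mu_N$ and satisfies*

$$
\mathcal J_q(T)\le Cn^{3/2}\varepsilon^{-(1-1/q)}\qquad\text{for all }1<q\le\infty .
$$

**(iii) Smaller gradients yield the factors.** *There is a randomized algorithm with the following property. Let $T$ be any $\varepsilon$-accurate generator for $\mu_N$ such that*

$$
\mathcal J_q(T)\le c_0n^{-1/2}\varepsilon^{-(1-1/q)}\qquad\text{for some }1<q\le\infty .
$$

*Given $N$ and $\varepsilon$, the algorithm evaluates $T$ to within $1/32$ at no more than $n$ points, and it factors $N$ with probability at least $3/4$. If $T$ is a ReLU network with rational weights, the running time is polynomial in the description length of $(N,\varepsilon,T)$.*

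The algorithm in (iii) bisects an interpolation that may have exponentially many steps. For this reason, hardness of factoring in polynomial time already gives an exponential gradient bound. By the *factoring assumption* we mean that every randomized polynomial-time algorithm factors $N$ with probability $n^{-\Omega(k)}$ for every fixed $k$, that is, with negligible probability, when $p_1,p_2$ are uniform subject to the conditions above.

**Corollary 4.2.** *Suppose that the factoring assumption holds, and let $\varepsilon=\varepsilon(n)\in[2^{4-n},10^{-4}]$ be computable in polynomial time. Consider a randomized polynomial-time procedure that receives $N$ and independent samples from $\mu_N$, and returns a ReLU network $T$. The probability that $T$ is $\varepsilon$-accurate and has $\mathcal J_q(T)\le B_q(\varepsilon)$ for some $q$ is negligible.*

At $\varepsilon=2^{4-n}$, efficient training thus yields Lipschitz constant $\Omega(2^n/\sqrt n)$ and $\mathbb E\|J_T\|_F^2=\Omega(2^n/n)$. Yet a network of polynomial size is exact and $O(n^{3/2})$-Lipschitz.

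## 5. Gradient Bounds for Targets with Known Densities

Section 6 of [1] considers targets whose density can be evaluated, as in variational inference. We now show that the gap persists in that setting. Here no hardness assumption is needed, and small generators with small gradients fail to exist at all.

### 5.1 A Smoothed Random Graph

Let $M=2^n$ and $m=2n+3$. Let $\boldsymbol\pi=(\pi_1,\pi_2,\pi_3)$ be independent uniform permutations of $\{\pm1\}^n$. They define a 3-regular bipartite multigraph $H$, in which the left vertex $u$ is joined to the right vertices $\pi_1(u),\pi_2(u),\pi_3(u)$. We call $\boldsymbol\pi$ *expanding* if the average of the three permutation matrices has norm at most $0.95$ on vectors with zero sum. This holds with probability $1-o(1)$; see Section S1.

We draw $H$ in $\mathbb R^m=\mathbb R^n\times\mathbb R^n\times\mathbb R^3$. The edge from $u$ to $v=\pi_i(u)$ consists of the two *half-edges*

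$$
(u,\ tv,\ te_i)\quad\text{and}\quad(tu,\ v,\ te_i),\qquad 0\le t\le1 .
$$

Let $\lambda$ be the law of a uniform point on a uniformly chosen half-edge. Let $\rho$ be the probability density on $(-1/32,1/32)$ proportional to $e^{-\psi}$, where $\psi(s)=1/(1-1024s^2)$, and put $\kappa=\rho^{\otimes m}$. The target is

$$
\mu_{\boldsymbol\pi}=(1-\alpha)\,\mu_0+\alpha\,\nu,
$$

where

$$
\mu_0=\lambda*\kappa,\qquad \nu=N\Big(x_0,\frac{I_m}{128^2m}\Big),\qquad x_0=(\mathbf 1,0,0),\qquad\alpha=e^{-m^2}.
$$

The component $\nu$ makes the density $p_{\boldsymbol\pi}$ positive and its logarithm smooth. A *density query* at $x$ returns $p_{\boldsymbol\pi}(x)$ and all derivatives of $p_{\boldsymbol\pi}$ at $x$, exactly.

**Theorem 5.1 (Regularity of the target).** *Suppose that $\boldsymbol\pi$ is expanding.*

**(i) Smoothness and isoperimetry.** *We have $\sup_x\|\nabla^2\log p_{\boldsymbol\pi}(x)\|_{\rm op}\le n^C$ and $C_{\rm PI}(\mu_{\boldsymbol\pi})\le Cn$.*

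**(ii) Sampling is easy.** *Without knowledge of $\boldsymbol\pi$, one evaluation of $\nabla\log p_{\boldsymbol\pi}$ suffices to draw an exact sample. For $2^{-n}\le\varepsilon\le1$, there is also an $\varepsilon$-accurate generator that makes one query per sample and has $\mathcal J_q\le Cn^{3/2}\varepsilon^{-(1-1/q)}$ for all $q$.*

**(iii) The intrinsic barrier is polynomial.** *There is a $2^{-n}$-accurate generator with latent dimension $O(n)$ and $\mathbb E_\gamma\|J_T\|_F^2\le Cn^6$.*

### 5.2 An Unconditional Lower Bound

An *architecture with $S$ bits and $Q$ queries* is a measurable procedure, fixed before $\boldsymbol\pi$ is drawn. It receives a parameter $\vartheta\in\{0,1\}^S$ and a latent point $z$, makes at most $Q$ adaptive density queries, and returns a point $T_\vartheta^{\boldsymbol\pi}(z)\in\mathbb R^m$. Its latent dimension and running time are unrestricted. The parameter $\vartheta$ may be chosen with full knowledge of $\boldsymbol\pi$, so training is unrestricted too. For example, $\vartheta$ may encode the layout and weights of any network with layers that evaluate $\log p_{\boldsymbol\pi}$ or its derivatives.

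**Theorem 5.2.** *Fix an architecture with $S,Q\le2^{n/16}$. With probability $1-o(1)$ over $\boldsymbol\pi$, uniformly in the architecture, the following holds for all $\vartheta$, all $2^{-n/4}\le\varepsilon\le10^{-4}$ and all $1<q\le\infty$. If $T_\vartheta^{\boldsymbol\pi}$ is an $\varepsilon$-accurate generator for $\mu_{\boldsymbol\pi}$, then*

$$
\mathcal J_q\big(T^{\boldsymbol\pi}_\vartheta\big)>c_0\,n^{-1/2}\,\varepsilon^{-(1-1/q)} .
$$

*In particular, error $2^{-n/4}$ requires $\mathbb E_\gamma\|J_{T}\|_F^2\ge c_0^2\,2^{n/4}/n$.*

The proof interpolates around a random latent quadrilateral. If the gradients are small, the image is a closed walk in $H$. Opposite sides of the quadrilateral are independent, so their images are almost always disjoint. No such walk exists in a tree, so the generator has located a cycle. Cycles in $H$ are hard to find, and $S$ bits cannot store enough of them.

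## 6. Practical Implications

**Limits of intrinsic analysis.** Every lower bound that holds for all transports is $O(n^{3/2})$ on $\mu_N$, while efficiently trained networks can need exponentially large gradients. No refinement of the geometric arguments of [1–4] can close this gap. It also follows that large Jacobians in every model one is able to train do not by themselves show that the target has heavy tails or separated modes.

**Jacobian penalties and distillation.** One might train an accurate network first and then distill it into a network with small gradients. By Theorem 4.1, the second step can be as hard as factoring, even when an exact Lipschitz network of polynomial size is known to exist.

**Density information and reparametrization.** Theorem 5.2 covers gradient-based samplers and learned flows that call the density, provided that the map from noise to output is locally Lipschitz. It also covers the composite $\Psi^{-1}\circ T'$ of a learned map $T'$ and a reparametrization $\Psi$, as proposed in [1], when the composite fits the bounds on $S$ and $Q$. If $\Psi^{-1}$ is $L$-Lipschitz, the learned factor must have $\mathcal J_q(T')>B_q(\varepsilon)/L$.

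**Limitations.** Our targets are worst-case constructions. The gaps are superpolynomial only when $\varepsilon$ is superpolynomially small, which Proposition 3.3 shows to be unavoidable. In Section 5 the lower bound holds for all $q$, but we prove a polynomial intrinsic upper bound only for $q\le2$. We do not know whether a target with the properties in Theorem 5.1(i) can exhibit such a gap for $q=\infty$ when its density can be queried.

## References

[1] Tam, E., Liu, Q., Engelhardt, B. and Bai, R. (2026). Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484.

[2] Tanielian, U., Issenhuth, T., Dohmatob, E. and Mary, J. (2020). Learning disconnected manifolds: a no GAN's land. *ICML*.

[3] Salmona, A., De Bortoli, V., Delon, J. and Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.

[4] Issenhuth, T., Tanielian, U., Mary, J. and Picard, D. (2023). Unveiling the latent space geometry of push-forward generative models. *ICML*.

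[5] Preechakul, K. et al. (2026). The Jacobian energy deficit in generative modeling. arXiv:2612.27729.

[6] Behrmann, J., Vicol, P., Wang, K.-C., Grosse, R. and Jacobsen, J.-H. (2021). Understanding and mitigating exploding inverses in invertible neural networks. *AISTATS*.

[7] Montanari, A. and Vu, V. (2026). Computational bottlenecks for denoising diffusions. *ICLR*. arXiv:2503.08028.

[8] Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. arXiv:2402.12727.

[9] Kearns, M., Mansour, Y., Ron, D., Rubinfeld, R., Schapire, R. and Sellie, L. (1994). On the learnability of discrete distributions. *STOC*.

[10] Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

[11] He, Y. and Zhang, C. (2025). On the query complexity of sampling from non-log-concave distributions. arXiv:2502.06200.

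[12] Bubeck, S., Lee, Y. T., Price, E. and Razenshteyn, I. (2019). Adversarial examples from computational constraints. *ICML*.

[13] Degwekar, A., Nakkiran, P. and Vaikuntanathan, V. (2019). Computational limitations in robust classification and win-win results. *COLT*.

[14] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

[15] Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *CCC*.

[16] Goldwasser, S., Micali, S. and Rivest, R. (1988). A digital signature scheme secure against adaptive chosen-message attacks. *SIAM J. Comput.* 17.

[17] Goldreich, O. and Ron, D. (2002). Property testing in bounded degree graphs. *Algorithmica* 32.

[18] Chung, K.-M., Guo, S., Liu, Q. and Qian, L. (2020). Tight quantum time-space tradeoffs for function inversion. *FOCS*.

[19] Broder, A., Frieze, A. and Upfal, E. (1994). Existence and construction of edge-disjoint paths on expander graphs. *SIAM J. Comput.* 23.

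[20] Federer, H. and Fleming, W. (1960). Normal and integral currents. *Ann. of Math.* 72.

[21] Bordenave, C. and Collins, B. (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.* 190.

[22] Caffarelli, L. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

---

# Supplement

## S1. Technical Preliminaries

**Expansion.** Let $\Pi_1,\Pi_2,\Pi_3$ be independent uniform $M\times M$ permutation matrices. As $M\to\infty$, the norm of $\Pi_1+\Pi_2+\Pi_3$ on vectors with zero sum converges in probability to $2\sqrt2$, the norm of a sum of three free Haar unitaries [21]. Since $2\sqrt2/3<0.95$, the triple $\boldsymbol\pi$ is expanding with probability $1-o(1)$.

**The smoothing kernel.** If a density $e^{-V}$ on an interval has $V''\ge1$, the increasing transport to it from $N(0,1)$ is 1-Lipschitz [22]. Since $\psi''\ge2048$, there is a coordinatewise 1-Lipschitz map $T_\kappa$ with $(T_\kappa)_\#\gamma=\kappa$. In particular, $C_{\rm PI}(\kappa)\le1$. We also use that $C_{\rm PI}$ is subadditive under convolution, which follows from the law of total variance and Jensen's inequality.

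**Squares modulo $N$.** The group $\mathrm{QR}_N$ has odd order $(p_1-1)(p_2-1)/4$, so squaring permutes it. Both $2$ and $\omega$ are nonresidues modulo $p_1$ and residues modulo $p_2$. Hence

$$
\omega\,\mathrm{QR}_N=2\,\mathrm{QR}_N . \tag{S1}
$$

Since $1-\omega$ equals $2$ modulo $p_1$ and $0$ modulo $p_2$, we also have

$$
\gcd(u-\omega u,N)=p_2\qquad\text{for all }u\in\mathrm{QR}_N . \tag{S2}
$$

## S2. Proofs for Section 3

**Proof of Lemma 3.1.** Put $b=\log(2mK)>1$ and $p=\min\{q,b\}$. Then $\mathcal J_p(T)\le\mathcal J_q(T)$ and $K^{1/p}\le eK^{1/q}$. If $g_1,\dots,g_m$ are centered Gaussians with variances at most one, then

$$
\big\|\max_k|g_k|\big\|_{L^p}\le\Big(\sum_k\mathbb E|g_k|^b\Big)^{1/b}\le C\sqrt b .
$$

Let $Z_\theta=Z\cos\theta+Z'\sin\theta$. For each $\theta$, the vectors $Z_\theta$ and $\dot Z_\theta$ are independent with law $\gamma$. The curve $\theta\mapsto T(Z_\theta)$ is Lipschitz. By the theorems of Rademacher and Fubini, almost surely its derivative equals $J_T(Z_\theta)\dot Z_\theta$ for almost every $\theta$.

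Given $Z_\theta$, each coordinate of this derivative is a centered Gaussian with variance at most $\|J_T(Z_\theta)\|_{\rm op}^2$. Minkowski's integral inequality therefore gives

$$
\big(\mathbb E\|X_j-X_{j-1}\|_\infty^p\big)^{1/p}\le CK^{-1}\sqrt b\;\mathcal J_p(T).
$$

Summing the $p$th powers over $j$ bounds the expected maximum by $CK^{1/p-1}\sqrt b\,\mathcal J_p(T)$, which proves the lemma. ∎

**Proof of Corollary 3.2.** We have $K_\varepsilon\ge1/(2000\varepsilon)$ and $\log(2mK_\varepsilon)\le Cn$. By Lemma 3.1, the expected largest step is at most $Cc_0$. Choose $c_0$ so that this is at most $1/3200$, and apply Markov's inequality. ∎

**Proof of Proposition 3.3.** The maps $T$ and $T_0$ agree where $\zeta\ge\varepsilon/h$. A slab of half-width $\varepsilon/h$ has Gaussian measure at most $\varepsilon/h$, so $\gamma(\zeta\le\varepsilon/h)\le\varepsilon$.

For scalars, $|[x]_s-[y]_t|\le|x-y|+|s-t|$. Thus $T$ is Lipschitz on each cell, and

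$$
\|J_T\|_{\rm op}\le L+\sqrt m\,(h/\varepsilon)\,\mathbf 1\{\zeta\le\varepsilon/h\}
$$

almost everywhere. Since $T$ tends to zero at the hyperplanes and vanishes on them, it is globally Lipschitz. Taking $L^q$ norms completes the proof. ∎

## S3. Proofs for Section 4

We first record three facts about $(z,w)\sim\gamma$.

* **(a)** The variables $u=u(z)$ and $\tau=\tau(z)$ are independent, because the signs and magnitudes of $z$ are independent. The density of $\min_k|z_k|$ is at most $3n\sqrt{2/\pi}\le2.4n$. Hence $\tau$ has density at most $0.024$ on $[0,3)$, and $\mathbb P(\tau<3)\le0.072$.
* **(b)** The law of $u$ has total variation distance at most $5\cdot2^{-n}$ from the uniform law on $\mathrm{QR}_N$. Indeed, the distance from the law of $r\bmod N$ to the uniform law on $\mathbb Z_N$ is at most $N2^{-3n}\le2^{-n}$. The distance from the latter to the uniform law on $\mathbb Z_N^*$ is at most $1/p_1+1/p_2\le4\cdot2^{-n}$.
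* **(c)** We have $\mathbb P\big(\|w/(64\sqrt n)\|_\infty>1/32\big)\le12n\,e^{-2n}\le2^{-n}$.

**Proof of Theorem 4.1(i).** On each open orthant, $u(z)$ is constant and $z\mapsto\Lambda_{u(z)}(\tau(z))$ is $100n\sqrt{6n}$-Lipschitz. This map tends to zero at the orthant boundaries and vanishes on them. It is therefore globally Lipschitz with the same constant, and $\mathcal J_\infty(T^\star)\le Cn^{3/2}$.

Minima, maxima and absolute values of scalars are ReLU networks of constant size. A network can thus compute $\tau$ and

$$
\tau\operatorname{sign}(z_k)=[100\,nz_k]_\tau .
$$

On values in $\{\pm\tau\}$, the Boolean gates AND and NOT are the minimum and the negation. So for every Boolean circuit $F$ with outputs in $\{\pm1\}$, the vector $\tau F(\operatorname{sign}z)$ is computed by a network of size $O(n+|F|)$. If $a$ is continuous and piecewise linear with $0\le a(t)\le t$, then

$$
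a(\tau)\,F(\operatorname{sign}z)=\big[\tau F(\operatorname{sign}z)\big]_{a(\tau)} . \tag{S3}
$$

The codes $\langle u\rangle,\langle u^2\rangle,\langle\omega u\rangle$ have circuits of polynomial size, and $a_1,a_2,a_3$ meet the condition on $a$. This proves (i). ∎

**Proof of Theorem 4.1(ii).** Let $v=2u\bmod N$ and $h(t)=\min\{1,(t-2)_+/\varepsilon\}$. Define

$$
T(z,w)=\Big(a_1(\tau)\langle u\rangle,\ \ (a_2-h)(\tau)\langle u^2\rangle+h(\tau)\langle v^2\rangle,\ \ a_3(\tau)\langle v\rangle\Big)+\frac w{64\sqrt n}.
$$

By (S3), this is a ReLU network. Its construction takes polynomial time and does not use $\omega$.

If $\tau\le2$, then $T=T^\star$. If $\tau\ge2+\varepsilon$, then $T$ is the same function of $(\tau,v,w)$ as $T^\star$ is of $(\tau,\omega u,w)$, because $(\omega u)^2=u^2$. By (b) and (S1), the laws of $v$ and $\omega u$ are at total variation distance at most $10\cdot2^{-n}$. Together with (a), this gives

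$$
\operatorname{TV}(T_\#\gamma,\mu_N)\le0.024\,\varepsilon+10\cdot2^{-n}\le\varepsilon .
$$

Finally, $\|J_T\|_{\rm op}\le Cn^{3/2}\big(1+\varepsilon^{-1}\mathbf 1\{2\le\tau\le2+\varepsilon\}\big)$ almost everywhere. The bound on $\mathcal J_q(T)$ follows from (a). ∎

**Proof of Theorem 4.1(iii).** Let $K=K_\varepsilon$, and let $X_0,\dots,X_K$ be a $K$-step interpolation of $T$. Consider three events.

1. Every $X_j$ is within $1/32$ of some leg. By (c), this fails with probability at most $(K+1)(\varepsilon+2^{-n})\le0.01$.
2. Consecutive points are within $1/32$ of each other. By Corollary 3.2, this fails with probability at most $0.01$.
3. The points $X_0$ and $X_K$ are within $1/32$ of the tips $\Lambda_{u'}(3)$ and $\Lambda_u(3)$, respectively, for some $u'\neq u$ in $\mathrm{QR}_N$. These points are independent. By (a)–(c), this fails with probability at most $2(0.072+\varepsilon)+C2^{-n}\le0.15$.

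All three hold with probability at least $0.83$. We show that the following algorithm then succeeds.

Write $\widetilde X_j$ for the computed value of $X_j$, which is within $1/32$ of it. Superscripts denote the three blocks of $\mathbb R^{6n}$. The algorithm first evaluates $\widetilde X_K$. The signs of its second and third blocks are $\langle u^2\rangle$ and $\langle\omega u\rangle$. Put

$$
g_j=\big\|\widetilde X_j^{(2)}-\langle u^2\rangle\big\|_\infty .
$$

Then $g_K\le1/16$. Also $g_0>1$, because $u'^2\ne u^2$. Bisection finds an index $j$ with $g_{j-1}>1/2\ge g_j$, using at most $\lceil\log_2K\rceil+2\le n$ evaluations in total. Event 2 gives $|g_j-g_{j-1}|\le3/32$, so $13/32<g_j\le1/2$.

By event 1, the point $\widetilde X_j$ is within $1/16$ of some $\Lambda_y(t)$ with $y\in\mathrm{QR}_N$. Therefore

$$
\frac{11}{32}<\big\|a_2(t)\langle y^2\rangle-\langle u^2\rangle\big\|_\infty\le\frac9{16}.
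$$

If $y^2\ne u^2$, this norm would be at least one. Hence $y^2=u^2$, and so $y=u$. The norm then equals $1-a_2(t)$, which forces $7/16\le t<1$ and $a_1(t)=t\ge7/16$. It follows that the signs of $\widetilde X_j^{(1)}$ are $\langle u\rangle$. The algorithm now knows both $u$ and $\omega u$, and it obtains $p_2$ from (S2).

For the running time, a ReLU network with rational weights and description length $s$ has Lipschitz constant at most $2^{\operatorname{poly}(s)}$. It suffices to compute $Z$, $Z'$ and the required sines and cosines to $\operatorname{poly}(s,n)$ bits. This takes polynomial time, with an additional failure probability of at most $0.01$ for drawing the Gaussians. ∎

**Proof of Corollary 4.2.** Given $N$, simulate the samples using the network of Theorem 4.1(ii) with error $2^{4-n}$. Only polynomially many samples are used, so the law of the procedure's output changes by a negligible amount. Apply the algorithm of Theorem 4.1(iii) to the returned network. If the event in the corollary had non-negligible probability, this would factor $N$ in polynomial time with non-negligible probability. ∎

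## S4. Proofs for Section 5

We write $x=(x^{(1)},x^{(2)},x^{(3)})$ for the blocks of a point of $\mathbb R^m$. The densities of $\mu_0$ and $\nu$ are $p_0$ and $p_\nu$.

### S4.1 Proof of Theorem 5.1

**Proof of (i), smoothness.** The support of $\mu_0$ lies in the interior of $\mathcal C=[-2,2]^m$. Outside $\mathcal C$, the Hessian of $\log p_{\boldsymbol\pi}$ is therefore $-128^2mI_m$. On $\mathcal C$, we have

$$
p_{\boldsymbol\pi}\ge\alpha p_\nu\ge e^{-Cm^2}\qquad\text{and}\qquad\|\nabla p_\nu\|_2+\|\nabla^2p_\nu\|_{\rm op}\le m^Cp_\nu .
$$

Where $\kappa$ is positive, it is a constant multiple of $e^{-U}$, with $U(x)=\sum_k\psi(x_k)\ge1$. The constant is at most $e^{Cm}$. Since $|\psi'|\le C\psi^2$ and $|\psi''|\le C\psi^3$,

$$
\|\nabla\kappa\|_2+\|\nabla^2\kappa\|_{\rm op}\le CU^4\kappa\le Cm^{12}\kappa+e^{-m^3/2}.
$$

The last step treats the cases $U\le m^3$ and $U>m^3$ separately. Convolving with $\lambda$ gives the same final bound with $p_0$ in place of $\kappa$. Hence $\|\nabla p_{\boldsymbol\pi}\|_2+\|\nabla^2p_{\boldsymbol\pi}\|_{\rm op}\le m^Cp_{\boldsymbol\pi}$ on $\mathcal C$, which bounds the Hessian of $\log p_{\boldsymbol\pi}$ by $n^C$.

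**Proof of (i), Poincaré inequality.** Let $X\sim\lambda$, and let $X^*$ be the vertex of $H$ on its half-edge. Then $X^*$ is uniform on the vertices. Each half-edge has Euclidean length $\sqrt{n+1}$, so the Cauchy–Schwarz inequality gives

$$
\mathbb E\big(f(X)-f(X^*)\big)^2\le(n+1)\,\mathbb E_\lambda\|\nabla f\|_2^2 .
$$

In the same way, the mean squared difference of $f$ between the ends of a uniform edge is at most $4(n+1)\,\mathbb E_\lambda\|\nabla f\|_2^2$. The normalized adjacency matrix of $H$ has second eigenvalue at most $0.95$, so $\operatorname{Var}f(X^*)\le Cn\,\mathbb E_\lambda\|\nabla f\|_2^2$. Thus $C_{\rm PI}(\lambda)\le Cn$, and Section S1 gives $C_{\rm PI}(\mu_0)\le Cn$.

It remains to add $\nu$. Let $\mathcal C_0=x_0+[-1/64,1/64]^m$. Markov's inequality gives $\nu(\mathcal C_0)\ge3/4$. The part $t\le1/128$ of one half-edge at $x_0$ shows that, on $\mathcal C_0$,

$$
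p_0\ge\frac{\rho(3/128)^m}{128\cdot6M}\ge e^{-Cm}\ge\alpha\,(Cm)^{m/2}\ge\alpha p_\nu .
$$

Let $a=\mathbb E_{\mu_0}f$ and $b=\mathbb E_\nu f$. Integrating $(a-b)^2\le2(f-a)^2+2(f-b)^2$ over $\mathcal C_0$ against $\alpha\nu$ yields

$$
\tfrac34\,\alpha(a-b)^2\le2\operatorname{Var}_{\mu_0}f+2\alpha\operatorname{Var}_\nu f .
$$

Since $C_{\rm PI}(\nu)\le1$, we conclude that

$$
\operatorname{Var}_{\mu_{\boldsymbol\pi}}f\le(1-\alpha)\operatorname{Var}_{\mu_0}f+\alpha\operatorname{Var}_\nu f+\alpha(a-b)^2\le Cn\,\mathbb E_{\mu_{\boldsymbol\pi}}\|\nabla f\|_2^2 .\qquad∎
$$

**Proof of (ii).** Fix $u$ and $i$. Let $v=\pi_i(u)$ and $x=(u,0,e_i/32)$, and consider the second block of $\nabla p_{\boldsymbol\pi}(x)$. The component $\nu$ contributes zero to it. Every half-edge other than $(u,tv,te_i)$ differs from $x$ by at least $1/32$ in some coordinate, so it contributes zero as well. The $k$th entry of this block is therefore a positive multiple of

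$$
\int_0^{1/32}\rho'(-tv_k)\,\rho(t)^{n-1}\,\rho(1/32-t)\,dt ,
$$

which has the sign of $v_k$. One evaluation of $\nabla\log p_{\boldsymbol\pi}$ thus reveals $\pi_i(u)$. To sample $\mu_0$, choose $(u,i)$ uniformly, choose a uniform point of the corresponding edge, and add noise with law $\kappa$. Sampling $\nu$ needs no query.

For the generator, read $u$ from the signs of $z_1,\dots,z_n$. Read $i$ from the tertile of $z_{n+1}$, and read the position on the edge from $\Phi(z_{n+2})$, where $\Phi$ is the Gaussian distribution function. The resulting map $T_0$ has law $\lambda$, and it is $C\sqrt n$-Lipschitz on the cells of $n+2$ hyperplanes. Apply Proposition 3.3 with error $\varepsilon/2$, and add $T_\kappa(w)$ for an independent Gaussian $w$. The total error is at most $\varepsilon/2+\alpha\le\varepsilon$. ∎

**Proof of (iii).** Let $\ell=6n$, and let $\Sigma$ be the union of the edges of the cube $[-1,1]^\ell$. We map Gaussian space to $\Sigma$ and $\Sigma$ to $H$.

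*Step 1: mapping $\Sigma$ to $H$.* Choose an even integer $R\le Cn$ with $0.95^R\le2^{-4n}$. Every $R$-step transition probability of the simple random walk between left vertices then differs from $1/M$ by at most $2^{-4n}$.

Assign independent uniform left vertices to the corners of the cube. Given this assignment, independently give each cube edge an $R$-step random walk conditioned to join the vertices assigned to its ends. The law of each such walk has total variation distance at most $2^{-3n}$ from that of an unconditioned walk with a uniform left starting point. Every step of the latter crosses a uniform edge of $H$.

Let $f_e$ be the fraction of all steps, over all walks, that cross the edge $e$. Then

$$
\sum_e\Big|\mathbb Ef_e-\frac1{3M}\Big|\le2\cdot2^{-3n}.
$$

Walks on disjoint cube edges are independent, and each of the $\ell2^{\ell-1}$ cube edges meets at most $2\ell$ cube edges. Hence $\operatorname{Var}f_e\le4\cdot2^{-\ell}$, and

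$$
\mathbb E\sum_e\Big|f_e-\frac1{3M}\Big|\le2\cdot2^{-3n}+3M\cdot2\cdot2^{-3n}\le8\cdot4^{-n}.
$$

Fix an outcome for which the sum is at most $8\cdot4^{-n}$. Let $\Gamma:\Sigma\to\mathbb R^m$ traverse the assigned walk at constant speed on each cube edge. Then $\Gamma$ is continuous, has speed $R\sqrt{n+1}$, and satisfies $\|\Gamma\|_2\le\sqrt m$. It sends the uniform law on $\Sigma$ to a law at total variation distance at most $4\cdot4^{-n}$ from $\lambda$.

*Step 2: mapping Gaussian space to $\Sigma$.* For $z\in\mathbb R^\ell$, let $y_k=2\Phi(z_k)-1$. Under $\gamma$, these are independent and uniform on $[-1,1]$. Let $\xi$ be the second smallest of the numbers $|y_k|$. Where $\xi>0$, put

$$
F(z)=[y/\xi]_1\in\Sigma .
$$

Given $\xi$, the coordinate of smallest magnitude has a uniform index and is uniform on $(-\xi,\xi)$. The signs of the other coordinates are independent and uniform. Thus $F(z)$ is uniform on $\Sigma$.

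The map $F$ is locally Lipschitz on $\{\xi>0\}$. Near almost every point only one of its coordinates varies, and $\|J_F\|_{\rm op}\le2/\xi$. A union bound over pairs of coordinates gives

$$
\mathbb P(\xi\le t)\le\ell^2t^2/2 . \tag{S4}
$$

*Step 3: removing the singularity.* Let $\eta=2^{-n}$, and define

$$
T(z,w)=\min\{1,\xi/\eta\}\,\Gamma(F(z))+T_\kappa(w),
$$

where the first term is zero if $\xi=0$. The first term is continuous. Almost everywhere, its Jacobian has rank at most two and operator norm at most $Cn^{3/2}/\max\{\xi,\eta\}$. The set $\{\xi=0\}$ is a finite union of subspaces of codimension two, so almost every line segment avoids it. Hence $T$ is Lipschitz.

By (S4),

$$
\mathbb E\max\{\xi,\eta\}^{-2}=1+\int_\eta^12t^{-3}\,\mathbb P(\xi\le t)\,dt\le1+\ell^2\log(1/\eta)\le Cn^3 .
$$

Therefore $\mathbb E\|J_T\|_F^2\le Cn^6+m$. The total variation error is at most $\ell^2\eta^2/2+4\cdot4^{-n}+\alpha\le2^{-n}$. ∎

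### S4.2 Proof of Theorem 5.2

A *lookup* asks for one value $\pi_i(u)$ or $\pi_i^{-1}(v)$, and so reveals one edge of $H$. Define the *label* of $x\in\mathbb R^m$ to be the left vertex $\operatorname{sign}x^{(1)}$ if all entries of $x^{(1)}$ exceed $1/2$ in magnitude. Otherwise, the label is the right vertex $\operatorname{sign}x^{(2)}$. We take $\operatorname{sign}0=1$.

**Lemma S4.1 (Locality).** *A density query can be answered with six lookups. If $x$ is within $1/16$ of an edge, its label is an endpoint of that edge.*

*Proof.* In a neighborhood of $x$, the density depends on $\boldsymbol\pi$ only through half-edges within $1/16$ of $x$. Such a half-edge of the form $(u,tv,te_i)$ has $u=\operatorname{sign}x^{(1)}$, and one of the form $(tu,v,te_i)$ has $v=\operatorname{sign}x^{(2)}$. It suffices to look up the three edges at each of these two vertices.

If $x$ is within $1/16$ of $(u,tv,te_i)$, its label is $u$. Suppose that $x$ is within $1/16$ of $(tu,v,te_i)$. If all entries of $x^{(1)}$ exceed $1/2$ in magnitude, they have the signs of $u$, and the label is $u$. Otherwise the label is $v$. ∎

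**Lemma S4.2 (Cycles are hard to find).** *Suppose that a randomized procedure makes at most $k\le M/2$ adaptive lookups. The probability, over $\boldsymbol\pi$ and its own randomness, that the revealed edges contain $S$ vertex-disjoint cycles is at most $(2k^2/M)^S$.*

*Proof.* We may assume that each lookup reveals a new edge. Given the past, its answer is uniform over at least $M/2$ vertices. The new edge can close a cycle only if the answer lies on an edge revealed earlier. This has conditional probability at most $2k/M$. At least $S$ lookups must close a cycle, so the probability in question is at most $\binom kS(2k/M)^S$. ∎

**Lemma S4.3 (Quadrilaterals contain cycles).** *Let $W_1,\dots,W_4$ be vertex sets that induce connected subgraphs of a graph. Suppose that cyclically consecutive sets intersect, while $W_1\cap W_3=W_2\cap W_4=\varnothing$. Then the subgraph induced on their union contains a cycle.*

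*Proof.* Otherwise that subgraph is a tree. In a tree, every connected set that meets the disjoint subtrees $W_1$ and $W_3$ contains the unique shortest path between them. This path would lie in both $W_2$ and $W_4$, a contradiction. ∎

**Proof of Theorem 5.2.** By padding, we may take $S=Q=\lceil2^{n/16}\rceil$.

*Step 1: an experiment that rarely succeeds.* For $\vartheta\in\{0,1\}^S$ and an integer $2\le K\le2^{n/4}$, let the experiment $\mathsf E(\vartheta,K)$ consist of $2S$ independent trials. A trial draws independent Gaussians $Z^1,\dots,Z^4$. It computes the four $K$-step interpolations of $T^{\boldsymbol\pi}_\vartheta$ from $Z^a$ to $Z^{a+1}$, with indices modulo four. We call these its *sides*. It then looks up the three edges at the label of every computed point. The experiment *succeeds* if the revealed edges contain $S$ vertex-disjoint cycles.

The experiment is defined for every $\boldsymbol\pi$, whether or not $T^{\boldsymbol\pi}_\vartheta$ is an accurate generator. By Lemma S4.1, it makes at most

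$$
k=8S(K+1)(6Q+3)\le C2^{3n/8}
$$

lookups. By Lemma S4.2, it succeeds with probability at most $(C2^{-n/4})^S$.

Call $\boldsymbol\pi$ *exceptional* if some $\mathsf E(\vartheta,K)$ succeeds with conditional probability at least $1/2$ given $\boldsymbol\pi$. Markov's inequality and a union bound over $(\vartheta,K)$ give

$$
\mathbb P(\boldsymbol\pi\text{ is exceptional})\le2\cdot2^S\cdot2^{n/4}\,\big(C2^{-n/4}\big)^S=o(1).
$$

It remains to show that every $\boldsymbol\pi$ for which the conclusion of the theorem fails is exceptional. Fix such a $\boldsymbol\pi$, together with $\vartheta$, $\varepsilon$ and $q$ for which $T=T^{\boldsymbol\pi}_\vartheta$ is an $\varepsilon$-accurate generator with $\mathcal J_q(T)\le B_q(\varepsilon)$. Put $K=K_\varepsilon\le2^{n/4}$ and $P=T_\#\gamma$. Then $\operatorname{TV}(P,\mu_0)\le\varepsilon+\alpha\le2\varepsilon$.

*Step 2: most trials trace a closed walk.* Every vertex lies on three of the $3M$ edges. By Lemma S4.1, each label therefore has $\mu_0$-probability at most $1/M$. Call a label *heavy* if its $P$-probability exceeds $2/M$, and let $A$ be the set of points with a heavy label. Then $\mu_0(A)\le P(A)/2$, so

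$$
P(A)\le2\big(P(A)-\mu_0(A)\big)\le4\varepsilon .
$$

Also, the points that are not within $1/32$ of an edge have $P$-probability at most $2\varepsilon$.

Call a trial *clean* if it meets three conditions:

* all its points are within $1/32$ of an edge;
* none of its points has a heavy label;
* consecutive points on each side are within $1/32$ of each other.

By Corollary 3.2, a trial fails to be clean with probability at most

$$
4(K+1)\cdot6\varepsilon+4\cdot0.01\le0.07 .
$$

By Markov's inequality, at least $S$ of the $2S$ trials are clean with probability at least $0.86$.

In a clean trial, any two consecutive points are within $1/16$ of a common edge. By Lemma S4.1, their labels are equal or adjacent. The labels on each side thus form a connected set. Consecutive sides share an endpoint, and hence a label.

*Step 3: the walks contain disjoint cycles.* Two independent points with law $P$ have the same non-heavy label with probability at most $2/M$. Points from different trials are independent, and so are points on opposite sides of one trial. The probability that any such pair shares a non-heavy label is at most

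$$
\big(8S(K+1)\big)^2\cdot\frac2M\le C2^{-3n/8}.
$$

Suppose that no such pair exists and that at least $S$ trials are clean. By Lemma S4.3, the labels of each clean trial span a cycle. The edges of this cycle have been revealed, and cycles from different clean trials are vertex-disjoint.

Hence $\mathsf E(\vartheta,K)$ succeeds with conditional probability at least $0.86-C2^{-3n/8}>1/2$. So $\boldsymbol\pi$ is exceptional, as required.

The last assertion of the theorem follows by taking $q=2$ and $\varepsilon=2^{-n/4}$. ∎
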